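\documentclass[conference,letterpaper]{IEEEtran}
\onecolumn

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Py}{\mathbb{P}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Cf}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Active Hypothesis Testing: The Optimal Exponent\\ from a One-Step Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fixed-horizon active hypothesis testing with an inconclusive decision is revisited. A short proof is given for the matching lower and upper bounds of Kartik, Nayyar and Mitra on the optimal misclassification probability. The upper bound is derived from a single inequality: a certain sum of powers of the posterior odds contracts in expectation at every step, whether the current estimate of the hypothesis is right or wrong. As a result, no martingale concentration inequality and no analysis of an exploration phase are needed. The proof is self-contained, and the assumption that every experiment distinguishes every pair of hypotheses is removed.
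\end{abstract}

\section{Introduction}
An agent who wants to know which of several hypotheses holds can often choose how its evidence is gathered. The most informative experiment usually depends on the hypothesis that is true, so the agent has to act on an estimate that may be wrong. Accounting for the steps taken under a wrong estimate is the main difficulty in analyzing such \emph{active} tests.

This paper concerns the formulation of Kartik, Nayyar and Mitra \cite{knm19}. After a fixed number of experiments, the agent names a hypothesis or abstains. It must name the true hypothesis with high probability and, subject to this, should name a false one as rarely as possible. The main result of \cite{knm19} is a pair of bounds that determines the best exponent of the latter probability.

Our contribution is a simpler proof of these bounds. We exhibit a function of the posterior belief that shrinks in expectation, at essentially the optimal rate, under right and wrong estimates alike (Lemma~\ref{lem:contract}). The steps with a wrong estimate then never have to be located or counted, and the upper bound follows from Markov's inequality. Apart from that inequality, the proofs use only Jensen's inequality and the inequality of arithmetic and geometric means (AM--GM). We obtain both theorems of \cite{knm19} in full, with the same strategies and under a weaker assumption.

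Sections~\ref{sec:prior} and \ref{sec:notation} cover earlier work and notation. We recall the problem in Section~\ref{sec:problem}, state the bounds in Section~\ref{sec:main} and prove them in Section~\ref{sec:proof}. Section~\ref{sec:discussion} draws a consequence for strategy design, and Section~\ref{sec:conc} concludes.

\subsection{Prior Work}\label{sec:prior}
The experiment selection rule studied here is due to Chernoff \cite{chernoff59}. Its usual analysis \cite{chernoff59,knm19,mtn22} divides the run at the last time the estimate is wrong. In \cite{knm19}, each log-likelihood ratio is decomposed into a martingale and a drift. The martingale is controlled by Azuma's inequality, the drift is controlled by a tail bound on that last time \cite[Lemma~1]{chernoff59}, and the estimates are combined by a union bound. The tail bound assumes that every experiment distinguishes every pair of hypotheses. In the sequential setting, this assumption has been removed by changing the rule, through forced exploration \cite{nav13} or a separate first phase \cite{nj13}. Our proof uses none of these steps.

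The closest work is the journal version \cite{knm22} of \cite{knm19}. It identifies the gain in confidence as a log-likelihood ratio, as in our Lemma~\ref{lem:measure}. For confirming one \emph{given} hypothesis, it selects experiments according to the one-step decay of a sum of small powers of the posterior odds. That sum is one half of our function. For the problem treated here, where the hypothesis to be confirmed is unknown, \cite{knm22} retains the assumption above. The other half of our function is a sum of square roots, as in the Bhattacharyya bound \cite{bhat43}. Fractional moments of likelihood ratios \cite{chernoff52} and one-step drift inequalities \cite{bz74,hajek82} are classical tools. What we believe to be new is that the two halves, added together, contract at every belief.

For the lower bound we claim only a shorter presentation. Part a) condenses the Jensen argument of \cite{knm19}. Part b) avoids the minimax theorem by using the average allocation of experiments, a standard device (see, e.g., \cite{gk16}).

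\subsection{Notation}\label{sec:notation}
We keep the symbols of \cite{knm19}. The set of distributions on a finite set $\mathcal{U}$ is $\Delta\mathcal{U}$, and $\one_A$ is the indicator of an event $A$. Probability and expectation given that hypothesis $i$ is true are written $\Py_i$ and $\E_i$; the strategies in force will be clear from the context. Logarithms are natural, and $D(p\|q)=\sum_y p(y)\log(p(y)/q(y))$.

\section{Problem Formulation}\label{sec:problem}
The true hypothesis $H$ lies in $\Hs=\{1,\dots,M\}$, where $M\ge2$. Its prior is $\bm\rho_1$, and $\rho_{\min}:=\min_i\rho_1(i)>0$. Experiments and observations take values in finite sets $\mathcal{U}$ and $\mathcal{Y}$. At time $n$ the agent knows $I_n=(U_1,Y_1,\dots,U_{n-1},Y_{n-1})$ and draws an experiment $U_n$ from a distribution $g_n(I_n)\in\Delta\mathcal{U}$. Given $I_n$, $U_n=u$ and $H=i$, the observation $Y_n$ has distribution $p_i^u$. After $N$ experiments the agent outputs $\hat H_N=f(I_{N+1})\in\Hs\cup\{\varnothing\}$, where $\varnothing$ means that it abstains. We call $g=(g_n)$ the \emph{experiment selection strategy} and $f$ the \emph{inference strategy}.

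\begin{definition}
The error probabilities of a pair $(f,g)$ are
\begin{equation}
\psi_N(i):=\Py_i[\hat H_N\ne i],\qquad
\phi_N(i):=\Py[\hat H_N=i\mid H\ne i].
\end{equation}
Its \emph{misclassification probability}, the probability of naming a false hypothesis, is
\begin{equation}\label{eq:gamma}
\gamma_N=\sum_{i\in\Hs}(1-\rho_1(i))\,\phi_N(i).
\end{equation}
\end{definition}

Given a tolerance $\epsilon_N$, the problem is to determine
\begin{equation}\tag{P1}\label{eq:P1}
\gamma_N^*:=\inf_{f,g}\bigl\{\gamma_N:\ \psi_N(i)\le\epsilon_N\text{ for all }i\in\Hs\bigr\},
\end{equation}
with $\gamma_N^*=\infty$ if no pair is feasible.

\section{Main Results}\label{sec:main}
We first introduce the quantities that appear in the bounds. Let $\bm\rho_n$ be the posterior belief, $\rho_n(i)=\Py[H=i\mid I_n]$.

\begin{definition}
The \emph{confidence level} of hypothesis $i$, its gain over the horizon, and the \emph{expected confidence rate} are
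\begin{equation}
\Cf_i(\bm\rho):=\log\frac{\rho(i)}{1-\rho(i)},\qquad
Z_i:=\Cf_i(\bm\rho_{N+1})-\Cf_i(\bm\rho_1),\qquad
J_N^g(i):=\frac1N\,\E_i[Z_i].
\end{equation}
Also let
\begin{equation}\label{eq:Dstar}
D^*(i):=\max_{\bm\alpha\in\Delta\mathcal{U}}\ \min_{j\ne i}\ \sum_u\alpha(u)D(p_i^u\|p_j^u),
\end{equation}
and fix a maximizer $\bm\alpha^{i*}$.
\end{definition}

\begin{assumption}\label{as:support}
All $p_i^u(y)$ are positive, and $B>0$ is an upper bound on the absolute values of all the log-likelihood ratios $\lambda_j^i(u,y):=\log(p_i^u(y)/p_j^u(y))$.
\end{assumption}

\begin{assumption}\label{as:distinct}
For all $i\ne j$, at least one experiment $u$ has $p_i^u\ne p_j^u$.
\end{assumption}

\begin{assumption}\label{as:eps}
The tolerances satisfy $0<\epsilon_N\le1/(2N)$ for all $N$, and $\frac1N\log\epsilon_N\to0$.
\end{assumption}

\begin{remark}
Assumptions~\ref{as:support} and \ref{as:eps} are those of \cite{knm19}. In place of Assumption~\ref{as:distinct}, that paper requires $p_i^u\ne p_j^u$ for \emph{every} $u$. We use Assumption~\ref{as:distinct} only through the fact that $D^*(i)>0$ for all $i$, which follows by taking $\bm\alpha$ uniform in \eqref{eq:Dstar}.
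\end{remark}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $K_1:=B+\log(2/\rho_{\min})$ and let $N\ge1$.
\begin{enumerate}[label=\alph*)]
\item Every pair $(f,g)$ that is feasible for \eqref{eq:P1} satisfies
\begin{equation}
\gamma_N\ge\sum_{i\in\Hs}(1-\rho_1(i))\exp\bigl(-NJ_N^g(i)-K_1\bigr).
\end{equation}
\item The value of \eqref{eq:P1} satisfies
\begin{equation}
\gamma_N^*\ge\sum_{i\in\Hs}(1-\rho_1(i))\exp\bigl(-ND^*(i)-K_1\bigr).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\delta>0$. For all sufficiently large $N$,
\begin{equation}\label{eq:upper}
\gamma_N^*\le\sum_{i\in\Hs}(1-\rho_1(i))\exp\bigl(-N(D^*(i)-\delta)\bigr).
\end{equation}
\end{theorem}

The slowest term in each sum determines its exponent, so the two theorems give
\begin{equation}
\lim_{N\to\infty}-\frac1N\log\gamma_N^*=\min_{i\in\Hs}D^*(i).
\end{equation}

\section{Proof of Main Results}\label{sec:proof}

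\subsection{Supporting Lemmas}
The first lemma is Bayes' rule, and it serves both bounds.

\begin{lemma}[Change of measure]\label{lem:measure}
For every pair $(f,g)$ and every $i$,
\begin{align}
e^{-Z_i}&=\sum_{j\ne i}\frac{\rho_1(j)}{1-\rho_1(i)}\exp\Bigl(-\sum_{n=1}^N\lambda_j^i(U_n,Y_n)\Bigr),\label{eq:mixture}\\
\phi_N(i)&=\E_i\bigl[e^{-Z_i}\one_{\{\hat H_N=i\}}\bigr].\label{eq:measure}
\end{align}
\end{lemma}

\begin{proof}
Let $P_j$ be the distribution of $I_{N+1}$ given $H=j$. These distributions have a common support. Given $H\ne i$, the distribution of $I_{N+1}$ is $Q=\sum_{j\ne i}\rho_1(j)P_j/(1-\rho_1(i))$. By Bayes' rule, $e^{-Z_i}=Q(I_{N+1})/P_i(I_{N+1})$. This gives \eqref{eq:measure}. It also gives \eqref{eq:mixture}, because the factors contributed by $g$ cancel in $P_j/P_i$.
\end{proof}

\begin{definition}[Chernoff's rule]
At each time $n$, the strategy $\bar g$ picks a hypothesis $k$ that maximizes $\rho_n(k)$, called the \emph{estimate}, and draws $U_n$ from $\bm\alpha^{k*}$. Ties are broken arbitrarily.
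\end{definition}

\begin{lemma}[One-step contraction]\label{lem:contract}
Fix $i\in\Hs$ and $0<a<D^*(i)$, and let $R_n(j):=\rho_n(j)/\rho_n(i)$. There is an $s\in(0,\frac12]$ such that, under $\bar g$, the sum
\begin{equation}\label{eq:V}
V_n:=\sum_{j\ne i}\Bigl(R_n(j)^{s}+R_n(j)^{1/2}\Bigr)
\end{equation}
satisfies $\E_i[V_{n+1}\mid I_n]\le e^{-sa}V_n$ for all $n\ge1$.
\end{lemma}

\begin{proof}
Condition on $I_n$ and on the estimate $k$. Since $R_{n+1}(j)=R_n(j)\,p_j^{U_n}(Y_n)/p_i^{U_n}(Y_n)$, one step multiplies $R_n(j)^t$, in expectation under $\Py_i$, by
\begin{equation}
m_j^k(t):=\sum_u\alpha^{k*}(u)\sum_y p_i^u(y)^{1-t}\,p_j^u(y)^t .
\end{equation}
For $0<t<1$, weighted AM--GM shows that the inner sum is at most $1$, with equality only if $p_i^u=p_j^u$. Thus $m_j^k(t)\le1$. If $k\in\{i,j\}$ the inequality is strict, because $D^*(k)>0$ forces $\bm\alpha^{k*}$ to give positive weight to some $u$ with $p_i^u\ne p_j^u$. So there is a constant $\kappa>0$ with
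\begin{equation}\label{eq:kappa}
m_j^k(\tfrac12)\le1-\kappa\qquad\text{for all }j\ne i\text{ and }k\in\{i,j\}.
\end{equation}
Moreover $m_j^i(0)=1$, and the derivative of $m_j^i$ at $0$ is $-\sum_u\alpha^{i*}(u)D(p_i^u\|p_j^u)\le-D^*(i)<-a$. We can therefore fix a constant $s\in(0,\frac12]$ so small that
\begin{equation}\label{eq:s}
m_j^i(s)\le e^{-sa}\ \text{ for all }j\ne i,\qquad\text{and}\qquad 1-\frac{\kappa}{2M}\le e^{-sa}.
\end{equation}

\emph{Case $k=i$.} By \eqref{eq:kappa} and \eqref{eq:s}, every term of $V_n$ is multiplied in expectation by at most $e^{-sa}$.

\emph{Case $k\ne i$.} Since $k$ maximizes the posterior, $R_n(k)\ge1$ and $R_n(k)\ge R_n(j)$ for all $j$. As $s\le\frac12$, the largest of the $2(M-1)$ terms of $V_n$ is $R_n(k)^{1/2}$, which is therefore at least $V_n/(2M)$. By \eqref{eq:kappa} with $j=k$, this term is multiplied in expectation by at most $1-\kappa$. No other term grows in expectation. Hence the conditional expectation of $V_{n+1}$ is at most
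\[
V_n-\kappa R_n(k)^{1/2}\le\Bigl(1-\frac{\kappa}{2M}\Bigr)V_n\le e^{-sa}V_n.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:tail}
In the setting of Lemma~\ref{lem:contract}, for all $N\ge0$ and all real $x$,
\begin{equation}
\Py_i\bigl[\Cf_i(\bm\rho_{N+1})<x\bigr]\le V_1\,e^{s(x-aN)}.
\end{equation}
\end{corollary}

\begin{proof}
Since $0<s\le1$, we have $e^{-s\Cf_i(\bm\rho_{N+1})}=\bigl(\sum_{j\ne i}R_{N+1}(j)\bigr)^s\le V_{N+1}$. Iterating Lemma~\ref{lem:contract} gives $\E_i[V_{N+1}]\le V_1e^{-saN}$. Now apply Markov's inequality to $V_{N+1}$ at the level $e^{-sx}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Fix a feasible pair $(f,g)$; if there is none, there is nothing to prove. Fix $i$ and let $A=\{\hat H_N=i\}$, so that $\Py_i[A^c]\le1/(2N)\le1/2$. Put $z=\E_i[Z_i\mid A]$. The weights in \eqref{eq:mixture} sum to one, so $|Z_i|\le NB$, and therefore
\[
z-NJ_N^g(i)=\E_i\bigl[(z-Z_i)\one_{A^c}\bigr]\le 2NB\cdot\frac1{2N}=B .
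\]
By \eqref{eq:measure} and Jensen's inequality,
\begin{equation}\label{eq:philower}
\phi_N(i)\ge\Py_i[A]\,e^{-z}\ge\tfrac12\exp\bigl(-NJ_N^g(i)-B\bigr).
\end{equation}
Substituting this in \eqref{eq:gamma} proves part a).

For part b), let $\alpha(u)=\frac1N\sum_{n=1}^N\Py_i[U_n=u]$. By \eqref{eq:Dstar}, some $j\ne i$ has $\sum_u\alpha(u)D(p_i^u\|p_j^u)\le D^*(i)$. Keeping only this $j$ in \eqref{eq:mixture} gives $Z_i\le\sum_n\lambda_j^i(U_n,Y_n)-\log\rho_{\min}$. Taking expectations, we get
\[
NJ_N^g(i)\le N\sum_u\alpha(u)D(p_i^u\|p_j^u)-\log\rho_{\min}\le ND^*(i)-\log\rho_{\min}.
\]
With \eqref{eq:philower}, this yields $\phi_N(i)\ge\exp(-ND^*(i)-K_1)$. Substitute in \eqref{eq:gamma} and take the infimum over feasible pairs.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:upper}}
The claim becomes stronger as $\delta$ decreases, so we may assume $\delta<\min_iD^*(i)$. Put $\theta_i=N(D^*(i)-\delta)$. As in \cite{knm19}, let the agent select experiments by $\bar g$, declare $i$ if $Z_i\ge\theta_i$, and abstain if no hypothesis passes its threshold. For large $N$, the inequality $Z_i\ge\theta_i$ forces $\rho_{N+1}(i)>\frac12$, so at most one hypothesis passes.

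By \eqref{eq:measure}, $\phi_N(i)\le e^{-\theta_i}$. Hence $\gamma_N$ is at most the right side of \eqref{eq:upper}.

To check feasibility, apply Corollary~\ref{cor:tail} with $a=D^*(i)-\delta/2$ and $x=\Cf_i(\bm\rho_1)+\theta_i$. This gives
\begin{equation}
\psi_N(i)=\Py_i[Z_i<\theta_i]\le V_1\,e^{s\Cf_i(\bm\rho_1)}\,e^{-s\delta N/2},
\end{equation}
where $s>0$ and $V_1$ do not depend on $N$. The right side decays exponentially, whereas $\epsilon_N=e^{-o(N)}$ by Assumption~\ref{as:eps}. So $\psi_N(i)\le\epsilon_N$ for all $i\in\Hs$ once $N$ is large.\hfill$\square$

\section{Discussion on Strategy Design}\label{sec:discussion}
The two powers in \eqref{eq:V} take over the roles of the verification and exploration phases in earlier proofs. The small power carries the optimal rate, but it is guaranteed to do so only when the estimate is right. The square root decays at a suboptimal rate, but by a fraction that does not depend on $s$. Since the required decrease $1-e^{-sa}$ vanishes as $s\to0$, any fixed fraction is enough.

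The proof also shows that Chernoff's rule needs no added exploration. When the estimate $k$ is wrong, progress is required only against $k$ itself, and $\bm\alpha^{k*}$ separates $k$ from every other hypothesis, including the true one.

The same conclusion holds for sequential testing. Take the uniform prior and run $\bar g$. Let $\tau_x$, for $x>0$, be the number of experiments until some hypothesis is at least $e^x$ times as likely as each of the others, and declare that hypothesis. This is Chernoff's test. On the event that $k$ is declared, the likelihood of any $i\ne k$ is at most $e^{-x}$ times that of $k$, so the error probability under each hypothesis is at most $(M-1)e^{-x}$. If $\tau_x>N$, then $\Cf_i(\bm\rho_{N+1})<x$. Corollary~\ref{cor:tail} therefore gives, for every $0<a<D^*(i)$,
\[
\E_i[\tau_x]=\sum_{N\ge0}\Py_i[\tau_x>N]\le\Bigl\lceil\frac xa\Bigr\rceil+\frac{V_1}{1-e^{-sa}},
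\]
and so $\limsup_{x\to\infty}\E_i[\tau_x]/x\le1/D^*(i)$. Conversely, tests whose maximal error probability $\eta$ tends to zero need on average at least $(1-o(1))\log(1/\eta)/D^*(i)$ experiments under hypothesis $i$ \cite[Theorem~3]{nav13}. Thus, in the finite model considered here, the unmodified test is asymptotically optimal under Assumptions~\ref{as:support} and \ref{as:distinct}, as conjectured by Vaidhiyan and Sundaresan \cite{vs15}.

\section{Conclusions}\label{sec:conc}
We gave an elementary proof of the bounds of Kartik, Nayyar and Mitra for fixed-horizon active hypothesis testing with abstention. The lower bound follows from a change of measure and Jensen's inequality. The upper bound follows from the same change of measure, a one-step contraction and Markov's inequality. Because the contraction holds at every belief, exploration needs no separate treatment, and it suffices that each pair of hypotheses be distinguished by some experiment.

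\begin{thebibliography}{99}

\bibitem{knm19}
D.~Kartik, A.~Nayyar, and U.~Mitra, ``Active hypothesis testing: Beyond Chernoff-Stein,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2019, arXiv:1901.06795.

\bibitem{chernoff59}
H.~Chernoff, ``Sequential design of experiments,'' \emph{Ann. Math. Statist.}, vol.~30, no.~3, pp.~755--770, 1959.

\bibitem{mtn22}
S.~Mukherjee, A.~Tripathy, and R.~Nowak, ``Chernoff sampling for active testing and extension to active regression,'' in \emph{Proc. AISTATS}, 2022, arXiv:2012.08073.

\bibitem{nav13}
S.~Nitinawarat, G.~K. Atia, and V.~V. Veeravalli, ``Controlled sensing for multihypothesis testing,'' \emph{IEEE Trans. Autom. Control}, vol.~58, no.~10, pp.~2451--2464, 2013, arXiv:1205.0858.

\bibitem{nj13}
M.~Naghshvar and T.~Javidi, ``Active sequential hypothesis testing,'' \emph{Ann. Statist.}, vol.~41, no.~6, pp.~2703--2738, 2013.

\bibitem{knm22}
D.~Kartik, A.~Nayyar, and U.~Mitra, ``Fixed-horizon active hypothesis testing,'' \emph{IEEE Trans. Autom. Control}, vol.~67, no.~4, 2022, arXiv:1911.06912.

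\bibitem{bhat43}
A.~Bhattacharyya, ``On a measure of divergence between two statistical populations defined by their probability distributions,'' \emph{Bull. Calcutta Math. Soc.}, vol.~35, pp.~99--109, 1943.

\bibitem{chernoff52}
H.~Chernoff, ``A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations,'' \emph{Ann. Math. Statist.}, vol.~23, no.~4, pp.~493--507, 1952.

\bibitem{bz74}
M.~V. Burnashev and K.~Sh. Zigangirov, ``An interval estimation problem for controlled observations,'' \emph{Probl. Inf. Transm.}, vol.~10, no.~3, pp.~223--231, 1974.

\bibitem{hajek82}
B.~Hajek, ``Hitting-time and occupation-time bounds implied by drift analysis with applications,'' \emph{Adv. Appl. Probab.}, vol.~14, no.~3, pp.~502--525, 1982.

\bibitem{gk16}
A.~Garivier and E.~Kaufmann, ``Optimal best arm identification with fixed confidence,'' in \emph{Proc. COLT}, 2016, arXiv:1602.04589.

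\bibitem{vs15}
N.~K. Vaidhiyan and R.~Sundaresan, ``Active search with a cost for switching actions,'' 2015, arXiv:1505.02358.

\end{thebibliography}

\end{document}
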